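# Adversarially Robust PAC Learning with Optimal Second-Order Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarially robust PAC learning of a class of VC dimension $d$ under an arbitrary known perturbation map. Hanneke and Shaeiri proved that $O((r+\epsilon)(d+\ln(1/\delta))/\epsilon^2)$ examples suffice to come within $\epsilon$ of a hypothesis of robust error $r$.

We sharpen this bound using a coefficient $\beta\le r/\epsilon$, which measures how cheaply weighted votes can repair the errors of that hypothesis. The optimal sample complexity is
$$\Theta\left(\frac{(1+\beta)(d+\ln(1/\delta))}{\epsilon}+\frac d\epsilon\cdot\frac{\ln(r/(\beta\epsilon))}{\ln(1+1/\beta)}\right),$$
and one learner attains it without knowing any of the parameters. The worst case $\beta=r/\epsilon$ is their theorem. For bounded $\beta$, the dependence on $1/\epsilon$ drops from quadratic to nearly linear. We also obtain optimal robust rates under Massart and Tsybakov noise, for every perturbation map.

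In contrast, the usual Bernstein condition on the class itself does not yield fast robust rates, even at VC dimension three.

## 1 Introduction

We show that the optimal first-order bound for adversarially robust PAC learning is the worst case of a sharper, distribution-dependent bound. The sharper bound holds for every perturbation map and every distribution, and it is tight in all of its parameters.

**Background.** Small perturbations of the input can defeat accurate classifiers [20], and defending against them often leaves even the best hypothesis with substantial error. A first-order bound then gives only the rate $m^{-1/2}$ from $m$ examples. In classical learning, much faster rates are possible when near-optimal hypotheses err on nearly the same examples [2, 13, 21].

**Formal framework.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be non-empty with VC dimension at most $d$, where $d\ge1$. Let $\mathcal U:\mathcal X\to2^{\mathcal X}$ be a known perturbation map. The learner receives $m$ independent examples from an unknown distribution $\mathcal D$ on $\mathcal Z=\mathcal X\times\{0,1\}$. The robust loss and robust error of a classifier $f$ are
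$$\ell(f;(x,y))=\mathbf 1\{\exists z\in\mathcal U(x):f(z)\ne y\},\qquad R(f)=\mathbb E_{Z\sim\mathcal D}\,\ell(f;Z).$$
Write $R^\star=\inf_{h\in\mathcal H}R(h)$.

**The central question.** *When can a VC class be robustly learned faster than the first-order rate, uniformly over perturbation maps, and by exactly how much?*

**Prior work.** Montasser, Hanneke and Srebro [16] proved that VC classes are robustly learnable, in general only improperly. Their bound can be exponential in $d$. Montasser [14] and Hanneke and Shaeiri [9] independently obtained the optimal realizable rate. The main theorem of [9] states that, with probability at least $1-\delta$,
$$R(\widehat h)\le R^\star+C\left(\sqrt{\frac{R^\star(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}m\right).\tag{1}$$
For the identity map, this is due to [7]. As a function of $R^\star,d,m,\delta$ alone, (1) is optimal up to constants.

**A distinction from classical learning.** Classical fast rates come from localized uniform convergence of the losses. Robust losses need not converge uniformly at all [16]. Theorem 3 below shows that the classical statement itself fails: the low-variance condition must be imposed on more than the members of $\mathcal H$.

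**Our contributions.** Let $\operatorname{conv}(\mathcal H)$ be the set of finite convex combinations of members of $\mathcal H$. A *vote* is a classifier $f_{q,u}=\mathbf 1\{q\ge u\}$ with $q\in\operatorname{conv}(\mathcal H)$ and $u\in(0,1]$.

Fix a comparator $h\in\mathcal H$. A classifier $f$ *repairs* $Z$ if $\ell(f;Z)<\ell(h;Z)$, and *breaks* $Z$ if $\ell(f;Z)>\ell(h;Z)$. Let $\operatorname{Rep}(f)$ and $\operatorname{Brk}(f)$ be the probabilities of these events, so that
$$\mathcal E(f):=R(f)-R(h)=\operatorname{Brk}(f)-\operatorname{Rep}(f).$$
With $x_+=\max\{x,0\}$, the *repair coefficient* of $h$ is
$$\beta_\epsilon(h):=\sup_{\text{votes }f}\frac{\operatorname{Rep}(f)}{\epsilon+\mathcal E(f)_+}\le\frac{R(h)}\epsilon.\tag{2}$$
It is small when a vote can repair examples only by breaking noticeably more of them.

**Theorem 1 (Main result).** *There is a universal constant $C$ such that, for every $\mathcal H$ and $\mathcal U$ as above, a deterministic learner that receives only the sample has the following property. Let $\mathcal D$ be any distribution, $h\in\mathcal H$, and $\epsilon,\delta\in(0,1)$. Let $r,\beta>0$ satisfy $R(h)\le r$ and $\beta_\epsilon(h)\le\beta\le r/\epsilon$, and put*
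$$M:=\frac{(1+\beta)(d+\ln(1/\delta))}{\epsilon}+\frac d\epsilon\cdot\frac{\ln(r/(\beta\epsilon))}{\ln(1+1/\beta)}.\tag{3}$$
*If $m\ge CM$, then $R(\widehat h)\le R(h)+\epsilon$ with probability at least $1-\delta$.*

To compare this with (1), suppose that all votes satisfy $\operatorname{Rep}(f)\le v+\beta_0\mathcal E(f)_+$, where $0<v\le r$ and $\beta_0\ge0$. Take $\beta=\min\{r/\epsilon,\max\{\beta_0,v/\epsilon\}\}$, use $1/\ln(1+1/\beta)\le1+\beta$, and solve for $\epsilon$. With probability at least $1-\delta$,
$$R(\widehat h)\le R(h)+C\left(\sqrt{\frac{vD_v}m}+\frac{(1+\beta_0)D_v}m\right),\qquad D_v:=d\ln\frac{er}v+\ln\frac1\delta.\tag{4}$$
The choice $v=r$, $\beta_0=0$ is always valid, and with $r=R^\star+1/m$ it gives (1). On the other hand, when $r$ and $\beta$ are positive constants, Theorem 1 replaces $d/\epsilon^2$ by $(d/\epsilon)\ln(1/\epsilon)$.

Every term of (3) is needed. Let $\mathcal H_d$ consist of the indicators of subsets of $\mathbb N$ of size at most $d$. Its VC dimension is $d$.

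**Theorem 2 (Optimality).** *Let $\epsilon\le1/128$, $\delta\le1/100$, $r\le1$ and $0<\beta\le r/\epsilon$. Consider $\mathcal H_d$ with the identity map. Suppose a learner reaches error $R^\star+\epsilon$ with probability at least $1-\delta$ whenever some minimizer $h$ has $R(h)\le r$ and $\beta_\epsilon(h)\le\beta$. Then it uses $\Omega(M)$ examples.*

The next theorem explains why (2) looks beyond $\mathcal H$. For a score $q\in\operatorname{conv}(\mathcal H)$, let $\bar\ell(q;(x,y))=\sup_{z\in\mathcal U(x)}|q(z)-y|$, with $\sup\varnothing=0$.

**Theorem 3 (Bernstein conditions).**

*(a) For every $\epsilon\le1/16$, there are a class of VC dimension at most three, a perturbation map, and a family of distributions with the following properties. Under each distribution, the best hypothesis beats every other hypothesis by at least $1/4$. Yet every learner needs $1/(512\epsilon^2)$ examples to reach error $R^\star+\epsilon$ with probability $7/8$ throughout the family.*

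*(b) For any $\mathcal H$ and $\mathcal U$, suppose that $B\ge1$ and that every $q\in\operatorname{conv}(\mathcal H)$ satisfies*
$$\mathbb E|\bar\ell(q;Z)-\ell(h;Z)|\le B\Big(\epsilon+\big(\mathbb E\bar\ell(q;Z)-R(h)\big)_+\Big).\tag{5}$$
*Then a learner that is told only $\epsilon$ reaches error $R(h)+\epsilon$ with probability at least $1-\delta$ from*
$$O\left(\frac B\epsilon\left(d\ln\Big(e+\frac1{B\epsilon}\Big)+\ln\frac1\delta\right)\right)$$
*examples.*

For the identity map, the gap in (a) would let ERM find the best hypothesis from a constant number of examples. For the identity map and optimal $h$, both sides of (5) are affine in $q$, so (5) is the ordinary Bernstein condition on $\mathcal H$ at scale $\epsilon$. Thus two classically equivalent conditions separate under perturbations. The one on mixtures retains the classical ERM rate of [13].

### 1.1 Technical Overview

**Keeping the comparator.** We use the binomial-bagging learner of [9], together with the witnesses and truncation from its analysis. That analysis compares retained and omitted examples through a global Rademacher average, as does [7]. We first subtract the comparator's loss, and then discount every disagreement with it slightly. What remains is an *offset* Rademacher average. Truncation charges for each surviving example on which $h$ is correct, so the logarithm in (3) involves $r$ in place of the total mass.

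**Small coefficients.** Offsets do not give the denominator $\ln(1+1/\beta)$ when $\beta$ is small. For this we show that a robust empirical risk minimizer repairs few of its own training examples. Its population error may be close to one, so applying (2) to it says nothing useful. Instead, we draw a ghost sample about $1/\beta$ times larger, and bag only those subsamples on which many repairs occur. If such subsamples were common, this conditional bag would violate (2).

**High probability.** We run the prefix-averaging argument of [1, 7, 9] on signed losses. Each concentration step uses one more unit of the discount and incurs no error proportional to $\sqrt r$.

### 1.2 Further Implications

The analysis allows the discount to vary across examples.

**Theorem 4 (Variable margins).** *Let $r\ge R(h)$ and $\gamma_0>0$. Let $\gamma:\mathcal Z\to[\gamma_0,1]$ be measurable, and suppose that every vote satisfies*
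$$\mathbb E\big[\gamma(Z)\,|\ell(f;Z)-\ell(h;Z)|\big]\le\epsilon+\mathcal E(f)_+.\tag{6}$$
*Put $P_j=\mathbb P[2^j\gamma_0\le\gamma(Z)<2^{j+1}\gamma_0]$ and*
$$\Lambda=\sum_{j\ge0}2^{-j}\ln\big(e+\gamma_0\min\{r,P_j\}/\epsilon\big).$$
*If $m\ge C(d\Lambda+\ln(1/\delta))/(\gamma_0\epsilon)$, the learner of Theorem 1 has $\mathcal E(\widehat h)\le\epsilon$ with probability at least $1-\delta$.*

**Noise under an optimal attack.** Following Frank [8], we impose noise conditions on the attacked distribution. A *saddle attack* for $h$ is a random point $\widetilde X\in\mathcal U(X)$, jointly distributed with $Z=(X,Y)$, such that almost surely
$$\ell(h;Z)=\mathbf 1\{h(\widetilde X)\ne Y\},\qquad\widetilde\gamma:=1-2\,\mathbb P[h(\widetilde X)\ne Y\mid\widetilde X]\ge0.$$
The learner does not know this attack. If $X\in\mathcal U(X)$ and the Bayes classifier $h$ is constant on $\mathcal U(X)$, then $\widetilde X=X$ qualifies.

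Given a saddle attack, every classifier $f$ satisfies
$$\mathbb E\big[\widetilde\gamma\,|\ell(f;Z)-\ell(h;Z)|\big]\le\mathcal E(f).\tag{7}$$
Indeed, write $c=\ell(h;Z)$. The function $t\mapsto t-c-\widetilde\gamma|t-c|$ is nondecreasing. Its value at $\ell(f;Z)$ is therefore at least its value at $\mathbf 1\{f(\widetilde X)\ne Y\}$. The latter equals $\mathbf 1\{f(\widetilde X)\ne h(\widetilde X)\}(1-2c-\widetilde\gamma)$, which has mean zero.

**Massart noise.** Suppose $\widetilde\gamma\ge1-2\eta\ge\epsilon$, with $\eta>0$. By (7), $(1-2\eta)(\mathcal E(f)+2\operatorname{Rep}(f))\le\mathcal E(f)$. Theorem 1 applies with $r=\eta$ and $\beta=\eta/(1-2\eta)$, giving sample complexity
$$O\left(\frac{d+\ln(1/\delta)}{(1-2\eta)\epsilon}+\frac d\epsilon\cdot\frac{\ln((1-2\eta)/\epsilon)}{\ln((1-\eta)/\eta)}\right).\tag{8}$$
As $\eta\to0$, this becomes the optimal realizable bound.

**Tsybakov noise.** Suppose $\mathbb P[\widetilde\gamma\le t]\le A_0t^\kappa$ for all $t>0$, where $A_0\ge1$ and $\kappa>0$. Set $\bar\gamma(Z)=\mathbb E[\widetilde\gamma\mid Z]$ and $\gamma_0=\frac12(\epsilon/A_0)^{1/(1+\kappa)}$. The conditional Markov inequality gives $\mathbb P[\bar\gamma\le t]\le2\mathbb P[\widetilde\gamma\le2t]$, and hence $\gamma_0\mathbb P[\bar\gamma\le x\gamma_0]\le\epsilon x^\kappa$.

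By (7), the function $\gamma=\max\{\bar\gamma,\gamma_0\}$ therefore satisfies (6). Moreover $\gamma_0P_j/\epsilon\le2^{(j+1)\kappa}$, so $\Lambda=O(1+\kappa)$. Theorem 4 gives sample complexity
$$O\left(\frac{(1+\kappa)d+\ln(1/\delta)}\epsilon\left(\frac{A_0}\epsilon\right)^{1/(1+\kappa)}\right).\tag{9}$$
Section 4.1 shows that (8) and (9) are optimal.

**An example.** Let the labels be balanced and $X\sim N((2Y-1)\mu,I)$. Let $\mathcal U(x)=x+\mathcal B$, where $\mathcal B$ is a norm ball not containing $\mu$. Write $z^\star$ for the Euclidean projection of $\mu$ onto $\mathcal B$, and $w=\mu-z^\star$.

Since $z^\star$ maximizes $\langle w,\cdot\rangle$ on $\mathcal B$, the shift $\widetilde X=X-(2Y-1)z^\star$ is a saddle attack for $h(x)=\mathbf 1\{\langle w,x\rangle\ge0\}$; see [4]. Here $\widetilde\gamma=|\tanh\langle w,\widetilde X\rangle|$, so $\kappa=1$. For fixed $w$ and $\delta$, every VC class containing $h$ is learned from $O(d/\epsilon^{3/2})$ examples, whereas (1) gives $O(d/\epsilon^2)$.

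### 1.3 Additional Related Work

**Classical fast rates.** For the identity map, Massart and Nédélec [13] obtained (8) for $\eta$ bounded away from zero. Hanneke, Wang and Xu [10] obtained the Tsybakov rate without a logarithm. They separate regions by dyadic noise level, and we use a similar partition in the analysis only.

**Techniques.** Offset Rademacher averages come from [12] and were applied to VC classes in [23]. Our ghost array is related to the supersample of [19], and conditioning on a bad event resembles the monitor argument of [3].

**Robust learning.** Halfspaces with random label noise are treated in [15]. A distribution-free characterization for a fixed pair $(\mathcal H,\mathcal U)$ appears in [17].

### 1.4 Conclusion, Discussion, and Future Directions

Even after the repair coefficient is fixed, arbitrary perturbations cost only a constant factor in the worst case over VC classes. Two questions remain.

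* Our lower bounds use the class $\mathcal H_d$. What replaces the logarithm in (3) for a given pair $(\mathcal H,\mathcal U)$?
* The learner averages exponentially many robust empirical risk minimizers. How many are needed to retain (3)?

### 1.5 Organization

Section 2 collects conventions and standard tools. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notation and Measurability

The letter $C$ denotes a universal constant that may change between occurrences. The variables $\sigma_i$ are independent uniform signs.

As in [9], we fix a deterministic, permutation-invariant rule $\mathsf{RERM}$ that minimizes empirical robust loss over $\mathcal H$. We also adopt the regularity assumptions of [9]. Namely, RERM evaluations, and the losses $\bar\ell$ of finite averages of RERM outputs, are jointly measurable in the sample and the test example. Witnesses are chosen only within deterministic inequalities, so they need not be measurable.

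### 2.2 Standard Tools

Let $\mathcal V\subseteq\{0,1\}^n$ be non-empty with VC dimension at most $d$. We use three facts.

* **Sauer's lemma.** For $0<\theta\le1$,
$$|\mathcal V|\le\sum_{j\le d}\binom nj\le\theta^{-d}(1+\theta)^n\le\exp\big(d\ln(1/\theta)+\theta n\big).\tag{10}$$
* **Haussler's packing bound [11].** For $1\le s\le n$, a subset of $\mathcal V$ with pairwise Hamming distances at least $s$ has at most $e(d+1)(2en/s)^d$ members.
* **Dudley's inequality [22, Theorem 8.1.6].** Let $T\subset\mathbb R^n$ be finite, contain $0$, and have Euclidean covering numbers $N(\rho)$. With probability at least $1-2e^{-x^2}$,
$$\max_{a\in T}\langle\sigma,a\rangle\le C\Big(\int_0^\infty\sqrt{\ln N(\rho)}\,d\rho+x\operatorname{diam}T\Big).$$

**Lemma 5 (Offset averages).** *For all $\alpha\in(0,1]$ and $\theta>0$,*
$$\mathbb E\max_{a\in\mathcal V}\sum_{i=1}^n(\sigma_i-\alpha)a_i\le\theta n+\frac{Cd}\alpha\ln\Big(e+\frac\alpha\theta\Big).$$

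*Proof.* Let $X_s$ be the maximum of $\langle\sigma,a\rangle$ over the vectors in $\mathcal V\cup\{0\}$ with at most $s$ ones. This set lies in the ball of radius $\sqrt s$ around $0$, and Haussler's bound gives $\ln N(\rho)\le Cd\ln(e+n/\rho^2)$. Integrating Dudley's inequality gives
$$\mathbb EX_s^4\le C\big(sd\ln(e+n/s)\big)^2.$$
Set $s_0=\theta n/\alpha+d\alpha^{-2}\ln(e+\alpha/\theta)$. For $s\ge s_0$ we have $n/s\le\alpha/\theta$, so $\mathbb EX_s^4\le C\alpha^4s^2s_0^2$.

Group the vectors by their number of ones, and use $(x-b)_+\le x^4/b^3$. The expectation in the lemma is at most
$$\mathbb EX_{s_0}+\sum_{l\ge1}\mathbb E\big(X_{2^ls_0}-\alpha2^{l-1}s_0\big)_+\le C\alpha s_0\sum_{l\ge0}2^{-l}\le C\alpha s_0.$$
Replacing $\theta$ by $\theta/C$ finishes the proof. ∎

## 3 Proof of the Main Result

Fix $\mathcal D$ and $h$. We abbreviate $c=\ell(h;Z)$ and $p=\bar\ell(q;Z)$.

**Plan of the proof.** We first bound the exponential moment of a leave-one-out sum, in general (Section 3.3) and for small $\beta$ (Section 3.4). Section 3.5 converts either bound into a good threshold for the learned score, and shows that validation finds one almost as good.

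### 3.1 The Learner

The learner is that of [9], with thresholds restricted to $(0,1]$. For a sample $T$ of size $n$, its binomial-bagging score is
$$b_T=2^{-n}\sum_{A\subseteq[n]}\mathsf{RERM}(T_A).$$
On input $S=(Z_1,\dots,Z_m)$ with $m\ge3$, the learner proceeds as follows.

1. Set $k=\lfloor m/3\rfloor$ and $g_S=\frac1k\sum_{t=k}^{2k-1}b_{S_{\le t}}$, where $S_{\le t}=(Z_1,\dots,Z_t)$.
2. Let $\widehat u$ be the largest $u\in(0,1]$ minimizing the robust loss of $f_{g_S,u}$ on $V=(Z_{2k+1},\dots,Z_{3k})$.
3. Return $\widehat h=f_{g_S,\widehat u}$.

For $m<3$, it returns $\mathsf{RERM}(\varnothing)$.

### 3.2 The Offset Loss

For $u\in(0,1]$,
$$\ell(f_{q,u};Z)=\begin{cases}\mathbf 1\{u\le p\},&y=0,\\ \mathbf 1\{u>1-p\},&y=1.\end{cases}\tag{11}$$
These are left-continuous step functions of $u$, so $\widehat u$ exists. The erring thresholds form an interval of length $p$ at one end of $(0,1]$. Hence, for $0<\tau\le1/4$,
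$$\int_\tau^{1-\tau}\ell(f_{q,u};Z)\,du\le(p-\tau)_+,\qquad\int_\tau^{1-\tau}\big(1-\ell(f_{q,u};Z)\big)\,du\ge1-p-2\tau.\tag{12}$$

We use two truncated losses relative to $h$:
$$\xi_\tau=(1-c)(p-\tau)_+-c(1-p),\qquad\xi^+=(1-c)(p-\tfrac14)_+.$$
A *weight* is a measurable function $\alpha:\mathcal Z\to[\alpha_0,1/16]$ with $\alpha_0>0$. Given a weight and either choice of $\xi$, define
$$\psi_l(q;Z)=\xi-l\alpha|\xi|\quad(l=1,2,3),\qquad\operatorname{LOO}(T)=\sum_i\psi_1(b_{T^{-i}};Z_i),$$
where $T^{-i}$ omits the $i$-th example. For fixed $Z$, each $\psi_l$ is convex and nondecreasing in $p$, and is therefore convex in $q$.

**Witnesses.** The following construction is used three times. Take a level $\tau$, examples $Z_i=(x_i,y_i)$, and scores $q_i\in\operatorname{conv}(\mathcal H)$. Put
$$c_i=\ell(h;Z_i),\quad p_i=\bar\ell(q_i;Z_i),\quad I=\{i:c_i=0,\ p_i>\tau\},\quad J=\{i:c_i=1\}.$$
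For $i\in I\cup J$, the set $\mathcal U(x_i)$ is non-empty and $q_i$ has finite range. Choose $z_i\in\mathcal U(x_i)$ with $|q_i(z_i)-y_i|=p_i$, and for $g\in\mathcal H$ set
$$a_i(g)=\big|\mathbf 1\{g(z_i)\ne y_i\}-c_i\big|.$$
These bits have three properties.

* **(W1)** The vectors $(a_i(g))_i$, for $g\in\mathcal H$, have VC dimension at most $d$. They are traces of $\mathcal H$ with some coordinates flipped.
* **(W2)** If $q_i$ is the mean of a random hypothesis $g$, then $\mathbb Ea_i(g)=|p_i-c_i|$.
* **(W3)** We have $(1-2c_i)a_i(g)\le\ell(g;Z_i)-c_i$. In particular, for $i\in I$, if $a_i(g)=1$ then $g$ breaks $Z_i$. For $i\in J$, if $g$ repairs $Z_i$ then $a_i(g)=1$.

### 3.3 A Leave-One-Out Bound

**Lemma 6.** *Let $r,\gamma,\gamma_0,P_j,\Lambda$ be as in Theorem 4, without assuming (6). On the cell $\mathcal Z_j=\{2^j\gamma_0\le\gamma<2^{j+1}\gamma_0\}$, let the weight be $\alpha_j=2^j\gamma_0/16$. Take $\tau=\epsilon/(4(r+\epsilon))$ and $\xi=\xi_\tau$. Then, for $T\sim\mathcal D^n$,*
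$$\ln\mathbb Ee^{\operatorname{LOO}(T)}\le C(d\Lambda/\gamma_0+n\epsilon).$$

*Proof.* Fix $T$, and choose witnesses for $q_i=b_{T^{-i}}$.

① **Comparing omitted and retained examples.** Draw $A\subseteq[n]$ uniformly, and let $\sigma_i=1$ exactly when $i\notin A$. Write $h_A=\mathsf{RERM}(T_A)$, $a_i=a_i(h_A)$ and $s_i=1-2c_i$. Indices outside $I\cup J$ have $c_i=0$. So (W3) and the optimality of $h_A$ give
$$\sum_{i\in I\cup J}(1-\sigma_i)s_ia_i\le2\sum_{i\in A}\big(\ell(h_A;Z_i)-c_i\big)\le0.\tag{13}$$
Given $i\notin A$, the mean of $h_A$ is $q_i$. By (W2), $|p_i-c_i|=\mathbb E_A[(1+\sigma_i)a_i]$. Therefore
$$\operatorname{LOO}(T)\le\mathbb E_A\sum_{i\in I\cup J}(1+\sigma_i)\big(s_i-\alpha(Z_i)\big)a_i-\frac\tau2|I|.$$
Subtracting the nonpositive left side of (13) yields
$$\operatorname{LOO}(T)\le\mathbb E_A\sum_{i\in I\cup J}\Big(\sigma_i\big(2s_i-\alpha(Z_i)\big)-\alpha(Z_i)\Big)a_i-\frac\tau2|I|.$$

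② **Bounding each cell.** Split $I\cup J$ into blocks according to the cell $j$ and the sign $s$. Set
$$\chi_j=\frac{2^{-j-1}\epsilon}{P_j+\epsilon},\qquad\theta_j=\frac\tau2+\chi_j.$$
On a block, $w=|2s-\alpha_j|$ lies in $[1,3]$. Maximize over the hypothesis, and apply Lemma 5 with parameters $\alpha_j/w$ and $\theta_j/w$, using (W1) and the symmetry of the signs. A block of size $n'$ contributes at most $\theta_jn'+(Cd/\alpha_j)\ln(e+\alpha_j/\theta_j)$.

The term $-\tau|I|/2$ cancels the charge $\tau/2$ on $I$. Defining $\chi(Z)=\tau c/2+\chi_j$ on $\mathcal Z_j$, we obtain
$$\operatorname{LOO}(T)\le\sum_{i=1}^n\chi(Z_i)+\sum_j\frac{Cd}{\alpha_j}\ln\Big(e+\frac{\alpha_j}{\theta_j}\Big).$$

③ **Summing.** We have
$$1/\theta_j\le\min\{8(1+r/\epsilon),\ 2^{j+1}(1+P_j/\epsilon)\},$$
so $\alpha_j/\theta_j\le4^j(1+\gamma_0\min\{r,P_j\}/\epsilon)$. The sum over $j$ is thus at most $Cd\Lambda/\gamma_0$. Finally, $0\le\chi\le1$ and $\mathbb E\chi\le\tau r/2+\epsilon\le2\epsilon$. Hence $\mathbb Ee^\chi\le1+2\mathbb E\chi\le e^{4\epsilon}$, and independence finishes the proof. ∎

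### 3.4 Small Repair Coefficients

In this subsection, assume the hypotheses of Theorem 1 with $\beta\le e^{-16}$. Let $G(T)$ count the examples of $T$ that $\mathsf{RERM}(T)$ repairs. By optimality, $\mathsf{RERM}(T)$ breaks at most $G(T)$ examples of $T$.

**Lemma 7.** *For $T\sim\mathcal D^n$, we have $\ln\mathbb Ee^{2G(T)}\le C(M+n)\epsilon$.*

*Proof.* Set
$$K=\lfloor1/\beta\rfloor\ge e^{15},\qquad\tau=\frac\epsilon{4K(r+\epsilon)},\qquad\theta=\frac\tau{4K},\qquad s=d\ln\frac1\theta.$$

① **A population inequality.** Every vote satisfies $\operatorname{Rep}(f)\le(\epsilon+\operatorname{Brk}(f))/K$. Integrate this over $u\in[\tau,1-\tau]$ and apply (12). For every $q\in\operatorname{conv}(\mathcal H)$, we get
$$\mathbb E\Big[c(1-p+2\theta)-\frac{(1-c)(p-\tau)_+}K\Big]\le(2\tau+2\theta)r+\frac\epsilon K\le\frac{2\epsilon}K.\tag{14}$$

② **Conditional bagging.** Fix an integer $t$ with $\nu:=\mathbb P[G(T)=t]>0$. Draw an i.i.d. array $(Z_i)$ indexed by $[n]\times[K]$. Let $A$ contain one uniformly chosen position from each of the $n$ rows, independently. Write $T_A$ for the selected sample, $h_A=\mathsf{RERM}(T_A)$, and $F=\{G(T_A)=t\}$.

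Given the array, define
$$\nu'=\mathbb P_A[F],\qquad w_i=\mathbb P_A[F,\ i\notin A],\qquad q_i=\mathbb E_A[h_A\mid F,\ i\notin A],$$
with $q_i=h$ if $w_i=0$. Then $\mathbb E\nu'=\nu$. Neither $w_i$ nor $q_i$ depends on $Z_i$.

③ **A deterministic inequality.** Fix an array with $\nu'>0$. Put $\zeta=\ln(1/\nu')$ and $\langle\cdot\rangle=\mathbb E_A[\,\cdot\mid F]$. For a fixed set $Q$ of positions and real $\lambda$, independence of the rows gives
$$\mathbb E_Ae^{\lambda|Q\cap A|}\le e^{(e^\lambda-1)|Q|/K}.$$
Now let $Q$ depend on $A$ and take at most $N$ values. Summing the normalized exponential moments over these values and applying Jensen's inequality gives
$$\big\langle\lambda|Q\cap A|-(e^\lambda-1)|Q|/K\big\rangle\le\ln N+\zeta.\tag{15}$$

Choose witnesses for the scores $q_i$. Let $Q_I=\{i\in I:a_i(h_A)=1\}$, and define $Q_J$ likewise. By (W1) and (10), these sets take at most $e^{s+\theta|I|}$ and $e^{s+\theta|J|}$ values. By (W3), on $F$ we have
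$$|Q_I\cap A|\le t\le|Q_J\cap A|.$$
Apply (15) to $Q_J$ with $\lambda=\ln K$, and to $Q_I$ with $\lambda=-1$. Since $1-e^{-1}\ge1/2$, this gives
$$(\ln K-1)t\le\langle|Q_J\setminus A|\rangle+s+\theta|J|+\zeta,$$
$$\langle|Q_I\setminus A|\rangle/K\le2(t+s+\theta|I|+\zeta).$$
For the fixed sets $Q=I$ and $Q=J$, (15) with $\lambda=1$ gives $|Q|\le2\langle|Q\setminus A|\rangle+2\zeta$. Add the two displays and substitute these bounds. Using $4\theta=\tau/K$ and $6\theta\le1$, we obtain
$$(\ln K-3)t-3s\le4\zeta+\Big\langle|Q_J\setminus A|+2\theta|J\setminus A|-\frac{|Q_I\setminus A|-\tau|I\setminus A|}K\Big\rangle.$$
Multiply by $\nu'$ and apply (W2) to each position:
$$\nu'\big((\ln K-3)t-3s\big)\le4\nu'\ln\frac1{\nu'}+\sum_iw_i\Big[c_i(1-p_i+2\theta)-\frac{(1-c_i)(p_i-\tau)_+}K\Big].\tag{16}$$
This also holds when $\nu'=0$, since all terms then vanish.

④ **Averaging over the array.** Given the other entries, the $i$-th bracket in (16) has mean at most $2\epsilon/K$, by (14). There are $nK$ positions, $0\le w_i\le1$, and $\mathbb Ew_i\le\nu$. Concavity gives $\mathbb E[\nu'\ln(1/\nu')]\le\nu\ln(1/\nu)$. Taking expectations and dividing by $\nu$,
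$$(\ln K-3)t\le3s+2n\epsilon+4\ln(1/\nu).$$
Put $t_0=(3s+2n\epsilon)/(\ln K-3)$. Since $\ln K\ge15$, we get $\mathbb P[G(T)=t]\le e^{-3(t-t_0)}$ for $t\ge t_0$. Summing over $t$ gives $\mathbb Ee^{2G(T)}\le3e^{2t_0}$.

Finally,
$$\frac1\theta=16K^2\Big(1+\frac r\epsilon\Big)\le32K^2\frac r{\beta\epsilon},\qquad\ln K-3\ge\frac12\ln\Big(1+\frac1\beta\Big).$$
Hence $t_0\le C(M+n)\epsilon$. The lemma follows because $M\epsilon\ge d\ge1$. ∎

**Lemma 8.** *For $\xi=\xi^+$, any weight, and $T\sim\mathcal D^n$, we have $\ln\mathbb Ee^{\operatorname{LOO}(T)}\le C(M+n)\epsilon$.*

*Proof.* Use the notation of step ① of Lemma 6, with $\tau=1/4$. Then
$$\operatorname{LOO}(T)\le\sum_{i\in I}\Big(p_i-\frac14\Big)=2\mathbb E_A\sum_{i\in I\cap A}a_i+2\mathbb E_A\sum_{i\in I}\sigma_ia_i-\frac{|I|}4.$$
By (W3), the first term is at most $2\mathbb E_AG(T_A)$. By Lemma 5 with $\alpha=\theta=1/16$, the second is at most $|I|/4+Cd$. Jensen's inequality now gives $e^{\operatorname{LOO}(T)}\le e^{Cd}\,\mathbb E_Ae^{2G(T_A)}$. For fixed $A$, the sample $T_A$ is i.i.d. of size at most $n$, so Lemma 7 applies. ∎

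### 3.5 From Leave-One-Out to High Probability

**Lemma 9 (Prefix averaging).** *Suppose $\Gamma\ge0$ and $\ln\mathbb Ee^{\operatorname{LOO}(T)}\le\Gamma$ for i.i.d. samples of every size at most $m$. For $L>0$, with probability at least $1-3e^{-L}$,*
$$\mathbb E_Z\psi_3(g_S;Z)\le(\Gamma+5L/\alpha_0)/k.$$

*Proof.* Let $\lambda=\alpha_0/2$. We have $\psi_2^2\le2|\xi|$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$e^{\lambda\psi_2}\le1+\lambda\psi_1,\qquad e^{-\lambda\psi_2}\le1-\lambda\psi_3.\tag{17}$$
For $k\le t<2k$, put
$$X_t=\psi_2(b_{S_{\le t}};Z_{t+1}),\qquad\rho_t=\mathbb E_Z\psi_3(b_{S_{\le t}};Z),\qquad\mu_t=\frac{\operatorname{LOO}(S_{\le t+1})}{t+1}.$$

① **Forwards.** By (17), $\mathbb E[e^{-\lambda X_t}\mid S_{\le t}]\le e^{-\lambda\rho_t}$. Iterating gives $\mathbb Ee^{\lambda\sum_t(\rho_t-X_t)}\le1$.

② **Backwards.** Let $\mathcal G_t$ consist of the events invariant under permutations of the first $t$ examples. These $\sigma$-fields decrease with $t$, and $X_t$ is $\mathcal G_t$-measurable. Conditioning on $\mathcal G_{t+1}$ averages over which of the first $t+1$ examples is held out. So (17) gives $\mathbb E[e^{\lambda X_t}\mid\mathcal G_{t+1}]\le e^{\lambda\mu_t}$. Iterating gives $\mathbb Ee^{\lambda\sum_t(X_t-\mu_t)}\le1$.

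③ **Combining.** Since $\sum_t1/(t+1)\le1$, convexity of the exponential gives $\mathbb Ee^{\sum_t\mu_t}\le e^\Gamma$. Apply Markov's inequality to these three moments. With probability at least $1-3e^{-L}$, we have $\sum_t\rho_t\le\Gamma+L+2L/\lambda$. Convexity of $\psi_3$ in the score finishes the proof. ∎

**Lemma 10 (Threshold selection).** *Fix a score $q$, a threshold $u_0$, and a weight $\alpha$. Put $\Delta_u(Z)=\ell(f_{q,u};Z)-\ell(f_{q,u_0};Z)$. For $k$ i.i.d. examples, with probability at least $1-6e^{-L}$, every $u\in(0,1]$ satisfies*
$$\Big|\mathbb E\Delta_u-\frac1k\sum_i\Delta_u(Z_i)\Big|\le2\mathbb E[\alpha|\Delta_u|]+\frac{4L}{\alpha_0k}.$$

*Proof.* Write $v_u=\alpha|\Delta_u|$ and $\phi_u=\Delta_u-v_u$. With an independent copy $(Z_i')$ of the sample, set
$$W:=\sup_u\Big(k\mathbb E[\Delta_u-2v_u]-\sum_i\Delta_u(Z_i)\Big)=\sup_u\mathbb E'\sum_i\big[\phi_u(Z_i')-\phi_u(Z_i)-v_u(Z_i')-v_u(Z_i)\big].$$
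Apply Jensen's inequality, swap each pair $Z_i,Z_i'$ at random, and use Cauchy–Schwarz. This gives
$$\mathbb Ee^{\alpha_0W/4}\le\mathbb Ee^{\alpha_0W'/2},\qquad W':=\sup_u\sum_i\big[\sigma_i\phi_u(Z_i)-v_u(Z_i)\big]\ge0.$$

Fix the examples, and move $u$ away from $u_0$ in one direction. By (11), each $\Delta_u(Z_i)$ changes at most once, from $0$ to $\pm1$. The sums in $W'$ are therefore partial sums of independent steps $\sigma_iw_i-\alpha(Z_i)$ with $|w_i|\le17/16$. Each step satisfies
$$\mathbb Ee^{\alpha_0(\sigma_iw_i-\alpha(Z_i))}\le e^{\alpha_0^2(w_i^2/2-1)}\le1.$$
The maximal inequality for nonnegative supermartingales, applied in both directions, gives $\mathbb P[W'>x]\le2e^{-\alpha_0x}$. Thus $\mathbb Ee^{\alpha_0W'/2}\le3$, and $\mathbb P[W>4L/\alpha_0]\le3e^{-L}$. The same argument applies to $-\Delta_u$. ∎

In the remaining proofs of this section, $L=\ln(9/\delta)$ and $f_u=f_{g_S,u}$.

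*Proof of Theorem 4.* Dividing $\gamma,\gamma_0,\epsilon$ by the same constant greater than one preserves (6) and $\Lambda$. It therefore suffices to prove $\mathcal E(\widehat h)\le C\epsilon$ when $m\ge3(d\Lambda+\ln(1/\delta))/(\gamma_0\epsilon)$. Take $\alpha$ and $\tau$ from Lemma 6. Then $\alpha\le\gamma/16$ and $L/(\alpha_0k)\le C\epsilon$.

① **A good threshold exists.** By Lemmas 6 and 9, $\mathbb E_Z\psi_3(g_S;Z)\le C\epsilon$ with probability at least $1-\delta/3$. On this event, (12) gives
$$\int_\tau^{1-\tau}\Big(\mathcal E(f_u)-3\mathbb E\big[\alpha|\ell(f_u;Z)-c|\big]\Big)du\le\mathbb E_Z\psi_3(g_S;Z)+4\tau r\le C\epsilon.$$
The interval has length at least $1/2$, so the integrand is at most $C\epsilon$ at some $u_0$. By (6),
$$\mathcal E(f_{u_0})\le C\epsilon+\tfrac3{16}\big(\epsilon+\mathcal E(f_{u_0})_+\big).$$
Hence $\mathcal E(f_{u_0})\le C\epsilon$.

② **Validation finds one.** Condition on the first $2k$ examples, and apply Lemma 10 to $V$. The empirical mean of $\Delta_{\widehat u}$ is nonpositive. By the triangle inequality and (6), with probability at least $1-2\delta/3$,
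$$\mathcal E(\widehat h)\le\mathcal E(f_{u_0})+\tfrac18\big(2\epsilon+\mathcal E(\widehat h)_++\mathcal E(f_{u_0})_+\big)+C\epsilon.$$
Rearranging gives $\mathcal E(\widehat h)\le C\epsilon$. ∎

*Proof of Theorem 1.* Every vote satisfies
$$\mathbb E|\ell(f;Z)-c|=\mathcal E(f)+2\operatorname{Rep}(f)\le(1+2\beta)\big(\epsilon+\mathcal E(f)_+\big).$$
So (6) holds with $\gamma\equiv\gamma_0=1/(1+2\beta)$.

① **The case $\beta\ge e^{-16}$.** Only $P_0$ is nonzero, and $r/(\beta\epsilon)\ge1$. Hence $\Lambda\le3+\ln(r/(\beta\epsilon))$. In this range we also have $(1+2\beta)\ln(1+1/\beta)\le C$. The sample size required by Theorem 4 is therefore at most $CM$.

② **The case $\beta<e^{-16}$.** Let $m\ge3M$, $\xi=\xi^+$ and $\alpha\equiv1/32\le\gamma/16$. By Lemmas 8 and 9, $\mathbb E_Z\xi^+(g_S;Z)\le C\epsilon$ with probability at least $1-\delta/3$. If $f_{1/2}$ breaks $Z$, then $c=0$ and $p\ge1/2$, so $\xi^+\ge1/4$. Thus $\mathcal E(f_{1/2})\le C\epsilon$. Step ② of the preceding proof, with $u_0=1/2$, gives $\mathcal E(\widehat h)\le C\epsilon$.

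③ **Rescaling.** We have found universal $C_1,C_2\ge1$ such that $m\ge C_1M$ implies $\mathcal E(\widehat h)\le C_2\epsilon$ with probability at least $1-\delta$. Apply this to the pair $(\epsilon/C_2,C_2\beta)$. The pair is admissible because $\beta_{\epsilon/C_2}(h)\le C_2\beta_\epsilon(h)$ and the product $\beta\epsilon$ is unchanged. Since $\ln(1+x/C_2)\ge\ln(1+x)/C_2$, the value of $M$ grows by a factor of at most $C_2^2$. ∎

### 3.6 The Bernstein Condition on Mixtures

Condition (5) controls the thresholds only on average, so we penalize the extreme ones. For $u\in(0,1)$, let $j(u)$ be the least $j\ge1$ with $u\in(16^{-j},1-16^{-j}]$. Put $\operatorname{pen}(u)=8^{j(u)}\epsilon/128$. The learner now takes the largest $\widehat u\in(0,1)$ minimizing validation error plus penalty.

*Proof of Theorem 3(b).* Set $\epsilon'=\epsilon/C_3$ and $B'=C_3B$, where $C_3\ge1$ is chosen below. No constant $C$ in this proof depends on $C_3$. Condition (5) also holds for $(\epsilon',B')$.

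① **The score is close to the comparator.** Use Lemma 6 at accuracy $\epsilon'$, with $r=1$ and $\gamma\equiv\gamma_0=1/B'$. Then $\tau\le\epsilon'$, $\alpha\equiv1/(16B')$, and $\Lambda=1+\ln(e+1/(B\epsilon))$. Take $m\ge3B'(d\Lambda+\ln(1/\delta))/\epsilon'$, which has the claimed order.

By Lemma 9, $\mathbb E_Z\psi_3(g_S;Z)\le C\epsilon'$ with probability at least $1-\delta/3$. Since $p-c-3\alpha|p-c|\le\psi_3+\tau$, condition (5) for $q=g_S$ gives
$$\mathbb E[p-c]\le C\epsilon',\qquad\mathbb E|p-c|\le CB'\epsilon'.$$

② **The penalty covers the deviations.** Take $u_0=1/2$. If $j(u)\le j$ and $\ell(f_u;Z)\ne c$, then $|p-c|\ge16^{-j}$ by (11). Markov's inequality gives $\mathbb E|\Delta_u|\le C16^jB'\epsilon'$ for all such $u$.

For each $j\ge1$, apply Lemma 10 with weight $4^{-j}\alpha$ and with $L+j$ in place of $L$. With probability at least $1-2\delta/3$, the deviation at every $u$ is at most $C4^{j(u)}j(u)\epsilon'$. This is at most $\operatorname{pen}(u)$ once $C_3$ is large enough.

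③ **Averaging.** On these events, the choice of $\widehat u$ gives $R(f_{\widehat u})\le R(f_u)+2\operatorname{pen}(u)$ for all $u\in(0,1)$. We also have
$$\int_0^1R(f_u)\,du=\mathbb Ep,\qquad\int_0^18^{j(u)}du\le\sum_{j\ge1}2\cdot16^{1-j}8^j=32.$$
Integrating gives $\mathcal E(f_{\widehat u})\le C\epsilon'+\epsilon/2$, which is at most $\epsilon$ for large $C_3$. ∎

## 4 Lower Bounds

### 4.1 Optimality of the Rates

We use the standard sparse construction; compare [13, 18]. The perturbation map is the identity.

Fix $\gamma\in(0,1)$ and an integer $N\ge16$ with $4N\epsilon\le\gamma$. Put $\eta=(1-\gamma)/2$ and $\lambda=\ln((1-\eta)/\eta)$. Take $d$ disjoint blocks of $N$ points, and give each point mass $4\epsilon/(\gamma d)$. Place the remaining mass on one further point, with label $0$.

For $\omega\in[N]^d$, let $h_\omega\in\mathcal H_d$ equal $1$ exactly at point $\omega_i$ of each block $i$. Under $\mathcal D_\omega$, the labels in the blocks are those of $h_\omega$, flipped with probability $\eta$. Disagreeing with $h_\omega$ at a block point adds $4\epsilon/d$ to the excess error and repairs mass $4\epsilon\eta/(\gamma d)$. Hence $h_\omega$ is optimal, and
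$$R(h_\omega)=4N\epsilon\eta/\gamma,\qquad\beta_\epsilon(h_\omega)\le\eta/\gamma.\tag{18}$$

**Lemma 11.** *Let $\delta\le1/100$. Suppose a learner reaches excess error $\epsilon$ with probability at least $1-\delta$ on every $\mathcal D_\omega$ and on every distribution labeled by a member of $\mathcal H_d$. Then*
$$m\ge\frac1C\left(\frac{d+\ln(1/\delta)}\epsilon+\frac{d\ln N+\ln(1/\delta)}{\epsilon\lambda}\right).$$

*Proof.* The first term is the classical realizable lower bound [5, 6], valid for $\epsilon\le1/8$ and $\delta\le1/100$.

① **The dimension term.** Draw $\omega$ uniformly. Flipping the target at one block point gives KL divergence $4\epsilon\lambda/d$ per example. Comparing with the target that vanishes on block $i$ gives $I(\omega_i;S\mid\omega_{-i})\le4m\epsilon\lambda/d$.

Suppose $m\le d\ln N/(16\epsilon\lambda)$. Since $N\ge16$, Fano's inequality shows that the output differs from $h_\omega$ on block $i$ with probability at least $1/2$. With probability at least $1/3$, it therefore differs on more than $d/4$ blocks. Its excess error then exceeds $\epsilon$, a contradiction.

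② **The confidence term.** Take two vectors $\omega$ that differ in every coordinate. The excess errors of any classifier under the two distributions sum to at least $8\epsilon$, and the KL divergence between them is $8\epsilon\lambda$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-8m\epsilon\lambda}$. Thus $m\ge\ln(1/\delta)/(16\epsilon\lambda)$. ∎

*Proof of Theorem 2.* Choose $\eta/\gamma=\beta':=\beta/256$. Then $\gamma=1/(1+2\beta')$, and
$$\lambda=\ln(1+1/\beta')\le256\ln(1+1/\beta)\le256/\beta.$$
Take $N=\lfloor\min\{r/\beta',\gamma\}/(4\epsilon)\rfloor$. The assumptions $\beta\epsilon\le r\le1$ and $\epsilon\le1/128$ give $N\ge16$. By (18), the learner must succeed on every $\mathcal D_\omega$. It must also succeed on noiseless distributions, whose error and repair coefficient vanish.

The minimum defining $N$ is at least $r/(1+\beta)$. Hence $r/(\beta\epsilon)\le8N(1+1/\beta)\le N^2(1+1/\beta)$, and so
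$$M\le\frac{(2+\beta)(d+\ln(1/\delta))}\epsilon+\frac{2d\ln N}{\epsilon\ln(1+1/\beta)}.$$
By the bounds on $\lambda$ and Lemma 11, this is at most $Cm$. ∎

**The noise conditions.** For these distributions, $\widetilde X=X$ is a saddle attack. Keep $\delta\le1/100$, and note that $\lambda\le\gamma/\eta$.

For Massart noise with $\epsilon\le\gamma/64$, take $N=\lfloor\gamma/(4\epsilon)\rfloor$. Then $\ln N\ge\frac12\ln(\gamma/\epsilon)$ and $1/\gamma\le1+2/\lambda$, so Lemma 11 matches (8). With $\gamma=1/B\le1/2$, it also matches Theorem 3(b).

For Tsybakov noise, take $\gamma=64(\epsilon/A_0)^{1/(1+\kappa)}$ and $N=\lfloor64^{1+\kappa}/4\rfloor$. Let $\epsilon$ be small enough that $\gamma\le1/2$ and $A_0\gamma^\kappa\le1$. The blocks have total mass $4N\epsilon/\gamma\le A_0\gamma^\kappa$, so the noise condition holds. Since $\lambda\le4\gamma$ and $\ln N\ge1+\kappa$, Lemma 11 matches (9).

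### 4.2 A Gap within the Class Does Not Help

As in [16], we give each hypothesis private perturbations on which it fails. Polynomial interpolation hides these failures from the sample.

*Proof of Theorem 3(a).*

① **The class.** Let $n=\lceil1/\epsilon^2\rceil$, and let $\mathbb F$ be a finite field of even order at least $4n$. Let $\Pi$ be the set of polynomials over $\mathbb F$ of degree at most $n$. Let $y_P\in\{0,1\}$ be a fixed balanced function of the coefficient of degree $n$ in $P$.

Take $\mathcal X=\mathbb F^2\cup(\mathbb F^2\times\Pi)$. Set $\mathcal U(x)=\{x\}\cup(\{x\}\times\Pi)$ for $x\in\mathbb F^2$, and $\mathcal U(z)=\{z\}$ elsewhere. The hypothesis $h_P$ equals $y_P$ everywhere, except at the points $(x,P)$ with $x$ outside the graph of $P$.

These exceptional sets are pairwise disjoint. On any four points, each value of $y_P$ therefore contributes at most five patterns. Since $10<16$, the VC dimension is at most three.

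② **The distributions.** Under $\mathcal D_P$, the point $X$ is uniform on the graph of $P$. Independently, $Y=y_P$ with probability $1/2+4\epsilon$. Thus $R(h_P)=1/2-4\epsilon$.

For $P'\ne P$, the two graphs share at most $n$ points. At every other point $x$ of the graph of $P$, the hypothesis $h_{P'}$ takes both values on $\mathcal U(x)$. Hence $R(h_{P'})\ge3/4$, which proves the gap.

③ **The sample complexity.** Since $X\in\mathcal U(X)$, every classifier satisfies
$$R(f)-R(h_P)\ge8\epsilon\,\mathbb P[f(X)\ne y_P].$$
So a successful learner, evaluated at a fresh point $X_{m+1}$, predicts $y_P$ with error probability at most $1/8+1/8=1/4$.

We may assume $m<n$. Draw $P$ uniformly. Given its top coefficient, its values at any $n$ distinct arguments are independent and uniform. Thus $(X_1,\dots,X_{m+1})$ is independent of $(y_P,Y_1,\dots,Y_m)$. The learner therefore yields a randomized test that distinguishes coins of biases $1/2\pm4\epsilon$ from $m$ tosses, with average error at most $1/4$.

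The two laws of the tosses must then have total variation distance at least $1/2$. The KL divergence per toss is at most $256\epsilon^2$, so Pinsker's inequality gives $256m\epsilon^2\ge1/2$. ∎

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[2] P. Bartlett, S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 2006.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[4] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[6] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

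[7] M. Engelund Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[8] N. Frank. Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348, 2025.

[9] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[10] S. Hanneke, H. Wang, M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[12] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[13] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[14] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

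[15] O. Montasser, S. Goel, I. Diakonikolas, N. Srebro. Efficiently learning adversarially robust halfspaces with noise. ICML, 2020.

[16] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[17] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS, 2022.

[18] M. Raginsky, A. Rakhlin. Lower bounds for passive and active learning. NeurIPS, 2011.

[19] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[20] C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199, 2013.

[21] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.
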